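\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ltwo}{\mathbb{L}_2}
\newcommand{\dd}{\operatorname{d}}
\DeclareMathOperator{\dist}{dist}

\title{Existence in quotient linear regression: a short proof via fitted values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Steyer, St\"ocker and Greven that quotient regression over a finite dimensional model space has a risk minimizer. Such models are used for responses that are observed only up to an isometric group action, for example curves up to re-parametrization. We minimize the square root of the risk over the space of fitted values. Two triangle inequalities and the Bolzano--Weierstrass theorem then suffice. The assumptions that the covariate space is compact, the covariates have full support and the model functions are continuous drop out, and a second moment condition replaces boundedness of the response. An example on the circle settles how boundedness has to be understood. The first of the two inequalities also gives a direct proof of consistency.
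\end{abstract}

\section{Introduction: Existence of regression functions in quotient spaces}

Least squares regression selects from a model space a function with the smallest expected squared distance to the response. For a response in a Hilbert space $\Y$ and a finite dimensional linear model, orthogonal projection provides such a function. If the response is known only up to the action of a group $G$, the distance itself involves a minimization over $G$. The risk is then in general not convex, and the existence of a minimizer needs another argument.

\citet{ssg} develop regression in such quotients $\Y/G$, with elastic curves as their leading example. Their existence theorem (Theorem 2.13 there) concerns a compact covariate space $\X\subset\R^k$ and a finite dimensional subspace $\Phi\subseteq C(\X,\Y)$. It states that the risk
\begin{equation}\label{eq:risk}
\Psi(\varphi)=\E\big(\dd_G([Y],[\varphi(X)])^2\big)
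\end{equation}
attains its minimum on $\Phi$, provided that the response $[Y]$ is bounded and the covariate $X$ has support $\X$. They bound $\Psi(\varphi)$ from below in terms of $\E\|\varphi(X)\|$ by the triangle inequality and Jensen's inequality. They then use the support assumption and continuity to see that this expectation is a norm on $\Phi$, and compare it with the supremum norm to obtain coercivity. Continuity of $\Psi$ and compactness finish their proof, which is the only one known to us. We refer throughout to the preprint and have not compared it with the journal version \citep{ssg_journal}.

For Fr\'echet means, i.e.\ without covariates, short existence proofs are available. \citet[Lemma 2.8]{evans} treat metric spaces with the Heine--Borel property by a bounded minimizing sequence and Fatou's lemma. They also note that the root of the risk is a Wasserstein distance. \citet{yang} uses that the risk defining Fr\'echet medians is $1$-Lipschitz. For a Hilbert space modulo linear isometries, \citet{devilliers} reduce the search for a mean to a maximization over the unit sphere.

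Our proof follows the textbook argument for best approximation from a finite dimensional subspace \citep[Chap.~1]{cheney}, and we claim no novelty for that argument. Our contribution is to see that it applies to \eqref{eq:risk} after two changes: a) the unknown is the fitted value $\varphi(X)$ instead of the function $\varphi$, as is customary in rank deficient least squares, and b) the objective is $\sqrt\Psi$ instead of $\Psi$. The unknown and the error are then measured in the same norm. We share with \citet{ssg} a triangle inequality and the use of compactness. Jensen's inequality, the definiteness argument, the comparison of norms and the separate continuity claim are no longer needed.

In Section \ref{sec:existence} we fix the setting, state the theorem and discuss its boundedness assumption. Section \ref{sec:consistency} adds consistency, and Section \ref{sec:conclusion} concludes. Proofs are in the appendix, where Subsection \ref{proof:existence} contains the entire proof of the theorem.

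\section{Quotient regression in terms of fitted values}\label{sec:existence}

Let a group $G$ act by isometries on a Hilbert space $(\Y,\|\cdot\|)$. Following \citet{ssg}, put $\dd_G([y],[u])=\inf_{g\in G}\|y-g\circ u\|$, where the class $[y]\subseteq\Y$ is the closure of the orbit of $y$. Since $\|y-g\circ u\|=\|g^{-1}\circ y-u\|$, this is the ordinary distance from a point to a set,
\[
\dd_G([y],[u])=\dist(u,[y])=\inf_{z\in[y]}\|u-z\| .
\]

Let $X$ and $[Y]$ be random variables on a probability space $\Omega$ with values in $\X$ and in the metric space $\Y/G$ of classes. We write $\|U\|_2=(\E\|U\|^2)^{1/2}$ for real or $\Y$-valued $U$, and $\Ltwo(\Omega,\Y)$ for the usual space of strongly measurable $U$ with $\|U\|_2<\infty$, modulo almost sure equality. For such $U$ the distance $\dist(U,[Y])$ is measurable, since $U$ is a limit of simple functions and $\dist(u,[Y])$ is continuous in $u$ and measurable for fixed $u$.

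\subsection{Existence in finite dimensional model spaces}

We first make the assumption on the response explicit.

\begin{defi}[Bounded response]\label{def:bound}
A real random variable $C$ is a \emph{bound} for $[Y]$ if, almost surely, $\|y\|\le C$ for all $y\in[Y]$. We call $[Y]$ \emph{bounded} if it has a constant bound.
\end{defi}

This is the sense in which \citet{ssg} use boundedness. Their proof starts from the estimate $\dd_G([Y],[u])\ge\|u\|-C$, which holds for all $u\in\Y$ exactly when $C$ is a bound (for necessity take $u\in[Y]$). Subsection \ref{subsec:bounded} deals with other readings.

\begin{theorem}[Existence]\label{theo:existence}
Let $\Phi$ be a finite dimensional vector space of functions $\varphi:\X\to\Y$ with $\varphi(X)\in\Ltwo(\Omega,\Y)$. If $[Y]$ has a bound $C$ with $\|C\|_2<\infty$, then $\Psi$ attains its minimum on $\Phi$.
\end{theorem}

See Subsection \ref{proof:existence} for the proof. The statement contains Theorem 2.13 of \citet{ssg}. Indeed, a constant bound is square integrable, and a continuous $\varphi$ on a compact $\X$ has compact range, so that $\varphi(X)\in\Ltwo(\Omega,\Y)$.

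Working with $\sqrt\Psi$ also avoids a small gap in the original proof, which squares the lower bound $\|\varphi(X)\|-C$ although it may be negative. The resulting inequality $\Psi(\varphi)\ge(\E\|\varphi(X)\|-C)^2$ reads $0\ge1/4$ for trivial $G$, $Y=X$ uniform on $[0,1]$, $\varphi(x)=x$ and $C=1$. Taking positive parts repairs that step, but our proof does not contain it.

\subsection{Side-remark on the boundedness assumption}\label{subsec:bounded}

One could also read ``$[Y]$ is bounded'' as boundedness of $\dd_G([Y],[0])$, or of a chosen representative $Y$. If $G$ fixes the origin, as re-parametrizations, rotations and permutations do, then all $y\in[Y]$ have norm $\dd_G([Y],[0])$ and the three readings agree. More generally, one bounded orbit is enough to cover all of them (proof in Subsection \ref{proof:orbit}).

\begin{cor}[Existence for groups with a bounded orbit]\label{cor:orbit}
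Let $\Phi$ be as in Theorem \ref{theo:existence} and let $G$ have a bounded orbit in $\Y$. If $\Psi(\varphi_0)<\infty$ for some $\varphi_0\in\Phi$, then $\Psi$ attains its minimum on $\Phi$.
\end{cor}

Finiteness of the risk at one function is already part of the definition of the model \citep[Definition 2.1]{ssg}. For an elastic curve $\boldsymbol y$, the square-root-velocity transform $\dot{\boldsymbol y}/\sqrt{\|\dot{\boldsymbol y}\|}$ has squared norm $\int_0^1\|\dot{\boldsymbol y}(t)\|\,dt$. A best fitting spline model therefore exists as soon as the response curve has finite expected length.

If the orbits are unbounded, the two alternative readings make the statement false, even with all other assumptions of \citet{ssg} in force. Subsection \ref{subsec:circle} gives a counterexample on $\R/\Z$. For a general isometric action, Definition \ref{def:bound} is thus the only one of the three readings under which the theorem holds.

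\section{Consistency from the same inequality}\label{sec:consistency}

\citet[Lemma 2.2]{ssg} complement existence by a consistency statement, which they derive from a theorem of \citet{huckemann} on generalized Fr\'echet means. Since the root of the risk is Lipschitz, the dense subset argument going back to \citet{ziezold} proves it directly (Subsection \ref{proof:consistency}). This is independent of Theorem \ref{theo:existence}.

\begin{lemma}[Consistency]\label{lem:consistency}
Let $\X$ be a compact metric space, $(\M,\dd)$ a separable metric space, and let $\F\subseteq C(\X,\M)$ carry the supremum metric $\dd_\F$. Let $(X_i,Z_i)$, $i\ge1$, be independent copies of a random pair $(X,Z)$ in $\X\times\M$ with $\E(\dd(Z,f(X))^2)<\infty$ for all $f\in\F$. Denote by $f^*$ and $\hat f_n$ the sets of minimizers in $\F$ of $\E(\dd(Z,f(X))^2)$ and of $\sum_{i=1}^n\dd(Z_i,f(X_i))^2$. Then, almost surely,
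\[
\bigcap_{n=1}^\infty\overline{\bigcup_{k=n}^\infty\hat f_k}\subseteq f^* .
\]
\end{lemma}

If $\Y$ is separable, so is its continuous image $\M=\Y/G$, and the lemma yields consistency of quotient regression.

\section{Conclusion and Outlook}\label{sec:conclusion}

We obtained the existence theorem for quotient regression, under weaker assumptions, as a statement on best approximation of a random set by fitted values. The proof uses nothing about the classes $[Y]$ beyond their bound. It therefore also applies to other non-empty random sets with a square integrable bound and a measurable distance function. It does not address uniqueness, and it needs finite dimension to extract a convergent subsequence. Models with unrestricted coefficient functions would require a different source of compactness.

\appendix
\section{Proofs and Computations}

\subsection{Proof of Theorem \ref{theo:existence}}\label{proof:existence}

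\begin{proof}
The fitted values $V=\{\varphi(X)\mid\varphi\in\Phi\}$ form a finite dimensional subspace of $\Ltwo(\Omega,\Y)$, that is, a Euclidean space. Put $R(U)=\|\dist(U,[Y])\|_2$. Since $\Psi(\varphi)=R(\varphi(X))^2$, it suffices to minimize $R$ on $V$.

For $U,U'\in V$ we have, almost surely and for all $y\in[Y]$,
\[
\|U-y\|\le\|U'-y\|+\|U-U'\|\qquad\text{and}\qquad\|U\|\le\|U-y\|+C .
\]
Taking the infimum over $y$ and then $\Ltwo$ norms gives
\begin{equation}\label{eq:two}
R(U)\le R(U')+\|U-U'\|_2\qquad\text{and}\qquad\|U\|_2\le R(U)+\|C\|_2 .
\end{equation}
Choose $U_n\in V$ with $R(U_n)\to r=\inf_VR$, where $r\le R(0)\le\|C\|_2<\infty$. By the second inequality in \eqref{eq:two} this sequence is bounded, so a subsequence converges to some $U\in V$. Along it, the first inequality gives $R(U)\le R(U_n)+\|U-U_n\|_2\to r$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:orbit}}\label{proof:orbit}

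\begin{proof}
Let $y_0$ have a bounded orbit. As $\|g\circ0-g\circ y_0\|=\|y_0\|$, the number $D=\sup_{g\in G}\|g\circ0\|$ is finite. For $y\in[Y]$ and $g\in G$ we have $\|y\|\le\|y-g\circ0\|+D$. The infimum over $g$ shows that $C=\dd_G([Y],[0])+D$ is a bound for $[Y]$. It satisfies $\|C\|_2\le\sqrt{\Psi(\varphi_0)}+\|\varphi_0(X)\|_2+D<\infty$, so Theorem \ref{theo:existence} applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:consistency}}\label{proof:consistency}

We use that the continuous maps from a compact metric space to a complete separable metric space form a separable space in the supremum metric \citep[Theorem 4.19]{kechris}. Applied to the completion of $\M$, this shows that $\F$ has a countable dense subset $\F_0$.

\begin{proof}
As in \eqref{eq:two}, the triangle inequalities in $\M$ and in $\Ltwo$ show that
\[
S(f)=\|\dd(Z,f(X))\|_2\qquad\text{and}\qquad S_n(f)=\Big(\frac1n\sum_{i=1}^n\dd(Z_i,f(X_i))^2\Big)^{1/2}
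\]
are $1$-Lipschitz on $\F$. By the strong law of large numbers, almost surely $S_n\to S$ at every point of $\F_0$. On this event the common Lipschitz constant extends the convergence to every point of $\F$.

Let $f$ belong to the intersection in the statement. Then there are $n_j\to\infty$ and $f_j\in\hat f_{n_j}$ with $f_j\to f$. For every $h\in\F$,
\[
S_{n_j}(f)\le S_{n_j}(f_j)+\dd_\F(f,f_j)\le S_{n_j}(h)+\dd_\F(f,f_j).
\]
Letting $j\to\infty$ gives $S(f)\le S(h)$, hence $f\in f^*$.
\end{proof}

\subsection{Boundedness in the quotient metric alone does not give existence}\label{subsec:circle}

Wrapping a linear predictor around the circle is known to cause difficulties in estimation \citep[cf.][]{fisher}, and the following example builds on this. Let $G=\Z$ act on $\Y=\R$ by translations. Let $X$ be uniform on $\X=\{0,1,\sqrt2\}$, and let $\Phi$ consist of the functions $\varphi_{a,b}(x)=a+bx$. Put $Y=1/2$ if $X=\sqrt2$ and $Y=0$ otherwise. Then $\X$ is compact, $X$ has full support, and both $Y$ and the whole quotient $\R/\Z$ are bounded. The risk is given by
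\[
3\,\Psi(\varphi_{a,b})=\dist(a,\Z)^2+\dist(a+b,\Z)^2+\dist\big(a+b\sqrt2-\tfrac12,\Z\big)^2 .
\]
The integer multiples of $\sqrt2$ are dense modulo $1$, so $a=0$ and $b\in\Z$ show that $\inf_\Phi\Psi=0$. A minimizer would satisfy $a,b\in\Z$ and $b\sqrt2\in\frac12+\Z$. This is impossible, because $b\sqrt2$ is either zero or irrational.

\end{document}
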